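# Fair Ranking from Pairwise Swaps: A Short Proof of the Nash Social Welfare Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranking platform divides the attention of its users among the items it lists. Saito and Joachims proposed to make this division by maximizing the *Nash Social Welfare* (NSW) of the items. Their main theorem says that the resulting policy is Pareto optimal, and that it is envy-free and as good for each item as uniform ranking. The last two guarantees are exact when one position is examined. They hold up to $O(\epsilon)$ when $K$ positions are examined and each item has $K+1$ "$\epsilon$-twins". The existing proof rests on a theorem about approximate equilibria in constrained markets. We give a direct proof from a swap of two items, the pigeonhole principle, and the two-term AM–GM inequality. It needs only $K$ twins and no condition on the size of the market, and it bounds the envy per user by $3K\epsilon$. An example shows that this bound is optimal up to an absolute constant.

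## 1 Introduction

Rankings decide which products are bought, which articles are read, and which candidates are interviewed. The ranked items therefore have a stake in how positions are assigned. Saito and Joachims [7] express this stake through two axioms from fair division. An item should not prefer the positions given to another item, and it should not do worse than under a uniformly random ranking. Their main result [7, Theorem 4.1] is that maximizing the product of the items' impacts satisfies both axioms, at least approximately.

However, the known route to this result is long. An item can occupy only one position in each ranking, and this constraint breaks the classical correspondence between the NSW and market equilibrium. The argument in [7] therefore translates rankings into a market with constraint groups and invokes a theorem of Kroer and Peysakhovich [6]. That theorem builds prices from Lagrange multipliers, controls the extra multipliers by means of twins, and establishes an approximate equilibrium. Fairness is deduced from the equilibrium.

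We show that none of these intermediate objects is needed. At an optimum, swapping two items in a ranking has a nonnegative first-order cost. Our key observation is that *the envy of an item toward any other item is controlled by the cost of swapping it with its own twins*. The AM–GM inequality shows that this cost is $O(\epsilon)$. The complete proof, in Appendix A, takes three short steps.

The proof also makes explicit the constant that [7] leaves unspecified. Impact is a sum over users, and we show that the constant must in general grow with their number, at the rate our proof gives.

## 2 Related Work

*Fair Ranking in Two-Sided Markets.* The model, the axioms, and the theorem reproved here are due to Saito and Joachims [7]. Tomita and Yokoyama [8] extend the approach to reciprocal recommendation, and obtain approximate envy-freeness by applying the theorems of [6, 7]. Do et al. [4] optimize concave welfare functions over rankings, using the fact that the linearized problem is solved by sorting items by a gradient score. The first step of our proof is this standard fact for the NSW. We use it to analyze the optimum, whereas they use it to compute one.

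*Fair Division.* For divisible goods with additive values, the NSW optimum is a competitive equilibrium from equal incomes, and hence is envy-free [5, 10]. This covers rankings with one examined position. Exchange arguments for the NSW are also well established, notably for indivisible goods in Caragiannis et al. [2]. Under constraints, envy is known to be bounded within a factor of two in matching markets [9], and within a factor of two up to one good under matroid constraints [3]. These bounds assume no twins and do not tend to zero with $\epsilon$.

The closest work is that of Kroer and Peysakhovich [6], whose argument is the only earlier proof of the twin guarantee that we know. The twin hypothesis is theirs. So is the pigeonhole idea that some twin must be unconstrained, which appears in our proof as an unexposed twin. Their result applies to more general valuations and supplies prices, which ours does not. Our contribution is inequality (3) below and its evaluation by AM–GM. These replace the analysis of multipliers, and give a bound that does not involve the largest or smallest valuation.

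## 3 Impact-Based Fairness in Ranking

We use the model of [7]. There are $m$ users, $n$ items, and relevances $r(u,i)\ge 0$. A policy $\pi$ gives each user $u$ a distribution $\pi(\cdot|u)$ over rankings $\sigma$, where $\sigma(i)$ is the position of item $i$. Position $k$ is examined with probability $e(k)\in[0,1]$, where $e(1)>0$ and $e(k)=0$ for $k>K$. We write $\mathit{TE}:=\sum_k e(k)$.

One can equivalently specify a doubly stochastic matrix of position probabilities for each user, since every such matrix is a convex combination of permutation matrices [1].

### 3.1 Impact on Items

Fix a policy $\pi$. For a function $g$ of a user and a ranking, let

$$\langle g\rangle:=\sum_{u}\mathbb E_{\sigma\sim\pi(\cdot|u)}\big[g(u,\sigma)\big].$$

We regard $r_i:=r(u,i)$ and $y_i:=e(\sigma(i))$ as such functions. Item $i$ is *exposed* if $y_i>0$, so each ranking exposes at most $K$ items. Define

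$$\mathit{Exp}_i:=\langle y_i\rangle\le m,\qquad \mathit{Imp}_i(j):=\langle r_i\,y_j\rangle,\qquad V_i:=\mathit{Imp}_i(i).$$

Here $V_i$ is the *impact* on item $i$, and $\mathit{Imp}_i(j)$ is the impact it would obtain from the positions of item $j$. The latter is written $\mathit{Imp}_i(X^\pi_{*,j,*})$ in [7].

An *NSW policy* is any policy that maximizes $\prod_i V_i$. We assume that each item has positive relevance for some user, since otherwise this objective is identically zero.

### 3.2 Fairness Axioms

The uniformly random policy $\pi_{\rm unif}$ gives item $i$ the impact $V_i^{\rm unif}=\frac{\mathit{TE}}{n}\sum_u r(u,i)$. We measure unfairness by

$$\mathit{Envy}_i:=\max_j \mathit{Imp}_i(j)-V_i,\qquad \mathit{Gap}_i:=V_i^{\rm unif}-V_i .$$

**Definition 3.1 (Envy-Freeness).** A policy is *envy-free* if $\mathit{Envy}_i=0$ for all $i$.

**Definition 3.2 (Dominance over Uniform Ranking).** A policy *dominates* $\pi_{\rm unif}$ if $\mathit{Gap}_i\le0$ for all $i$, with strict inequality for some $i$.

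**Definition 3.3 (Pareto Optimality).** A policy is *Pareto optimal* if every policy that raises some $V_i$ lowers another.

Every ranking has $\sum_j y_j=\mathit{TE}$, so $V_i^{\rm unif}=\frac1n\sum_j \mathit{Imp}_i(j)$ under any policy. An average is at most a maximum, and thus

$$\mathit{Gap}_i\le \mathit{Envy}_i. \tag{1}$$

Finally, items $i$ and $t$ are *$\epsilon$-twins* if $|r(u,i)-r(u,t)|\le\epsilon$ for all $u$.

### 3.3 Two Limits on Any Guarantee

Two observations determine how the theorem of [7] must be read.

First, the strict inequality in Definition 3.2 is sometimes unattainable. Suppose the relevance matrix has rank one, so that $r(u,i)=c_ud_i$ with all $d_i>0$. Then $\sum_i V_i/d_i=\mathit{TE}\sum_u c_u$ under every policy, so no policy dominates $\pi_{\rm unif}$. This case has to be excepted from the claim of strictness.

Second, the constant in $O(\epsilon)$ depends on the scale of the impacts. Table 1 shows a market with $K=2$ and four items that are all $0.2$-twins. The NSW policy leaves item $1$ short of its uniform impact by $0.025$. Copying each user $h$ times multiplies this gap by $h$, while $\epsilon$ stays fixed and $n/m$ decreases.

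**Table 1: An NSW policy with a positive gap, for $e(1)=e(2)=1$.**

| | item 1 | each of items 2, 3, 4 |
|---|---|---|
| relevance to $u_1$ | 1 | 1 |
| relevance to $u_2$ | 1.05 | 1.25 |
| exposure to $u_1$ | 1 | 1/3 |
| exposure to $u_2$ | 0 | 2/3 |
| $V_i$ | 1 | 7/6 |
| $V_i^{\rm unif}$ | 1.025 | 1.125 |

The example is one member of a family, which we verify in Appendix B.

**Theorem 3.4.** *Let $K\ge2$, let $m$ be even, and let $0<\epsilon\le K^{-2}$. There is a market with $m$ users, $K+2$ items that are pairwise $\epsilon$-twins, and relevances in $[2/K,\,2]$, in which every NSW policy has*

$$\mathit{Envy}_1\ \ge\ \mathit{Gap}_1\ \ge\ \frac{Km\epsilon}{32}.$$

Hence no constant independent of $m$ works under the hypotheses of [7] alone.

## 4 Fairness Guarantees from Pairwise Swaps

We now state the theorem of Saito and Joachims with an explicit constant.

**Theorem 4.1.** *Every NSW policy has the following properties.*

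*(a) It is Pareto optimal.*

*(b) If $K=1$, it is envy-free and $\mathit{Gap}_i\le0$ for all $i$. It dominates $\pi_{\rm unif}$ unless the relevance matrix has rank one.*

*(c) For any $K$, suppose that item $i$ has $K$ $\epsilon$-twins other than itself. Let $E$ be the largest value of $\mathit{Exp}$ among $i$ and these twins. Then*

$$\mathit{Gap}_i\ \le\ \mathit{Envy}_i\ \le\ 3KE\epsilon\ \le\ 3Km\epsilon .$$

For $K>1$, the statement in [7] assumes that every item has $K+1$ twins and that $n/m=O(1)$. Its $O(\epsilon)$ stands for a bound $\epsilon\,(c_1+n/(mc_2))$ with unspecified $c_1,c_2>0$. Part (c) gives such a bound with $c_1=3KE$ and no second term, so the condition on $n/m$ can be dropped. Only the item in question needs twins, and relevances may be zero or arbitrarily large. By Theorem 3.4, the bound $3Km\epsilon$ is within a factor of $96$ of the best possible, for both the envy and the gap.

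The intuition is that an NSW policy sorts items by the score $r(u,i)/V_i$. Item $i$ can envy $j$ only because of rankings in which $j$ is exposed although $i$ has the higher score. Such a ranking has no room for all $K$ twins of $i$. The omitted twin scores no higher than $j$, so the score of $j$ lies between the scores of two nearly identical items.

### 4.1 Markets with Comparable Relevances

The estimate $E\le m$ allows one item to be shown to everybody. When relevances are within a bounded ratio, exposure is spread out and the guarantee improves.

**Corollary 4.2.** *In part (c), suppose also that all relevances lie in $[r_0,\kappa r_0]$ for some $r_0>0$. Then*

$$\mathit{Gap}_i\ \le\ \mathit{Envy}_i\ \le\ 3K^2\kappa^2\,\frac mn\,\epsilon .$$

Thus, if $K$ and $\kappa$ are fixed and $m$ and $n$ grow in proportion, even the unnormalized envy is $O(\epsilon)$ uniformly in the size of the market. For fixed $K$ and $n$, Theorem 3.4 shows that the linear growth in $m$ persists under bounded ratios.

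## 5 Conclusion

The fairness guarantees of NSW ranking follow from the fact that no swap of two items improves the objective. Charging envy to swaps with twins removes the need for prices and equilibria, weakens the hypotheses, and gives the optimal worst-case order in $K$, $m$, and $\epsilon$. Our lower bound uses equal examination probabilities in the top $K$ positions. A natural next question is whether the factor $K$ can be reduced when these probabilities decay quickly.

## A Proof of Theorem 4.1

Let $\pi$ be an NSW policy. The uniform policy has a positive product of impacts, so all $V_i>0$. A Pareto improvement would therefore increase the product, which proves (a).

Define the scores $s_i:=r_i/V_i$, and note that $\langle s_iy_i\rangle=1$. Steps 1 and 2 concern an arbitrary pair $(u,\sigma)$ with $\pi(\sigma|u)>0$.

**Step 1: Swap two items.** For user $u$, move a small probability $\eta$ from $\sigma$ to the ranking with items $a$ and $b$ exchanged. This multiplies $V_a$ by $1-\eta s_a(y_a-y_b)$ and $V_b$ by $1+\eta s_b(y_a-y_b)$, and leaves the other impacts unchanged. The product cannot increase, so its first-order term gives

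$$D_{ab}:=(s_a-s_b)(y_a-y_b)\ \ge\ 0. \tag{2}$$

**Step 2: Find an unexposed twin.** Let $T$ be the set of $K$ twins of $i$ in (c). We claim that for every item $j$,

$$(s_i-s_j)\,y_j\ \le\ \sum_{t\in T}D_{it}. \tag{3}$$

Each term on the right is nonnegative, so we may assume $s_i>s_j$ and $y_j>0$. Then $y_i\ge y_j>0$ by (2). At most $K$ items are exposed and $i$ is one of them, so some $t\in T$ has $y_t=0$. Now $D_{jt}\ge0$ gives $s_t\le s_j$. Hence $(s_i-s_j)y_j\le(s_i-s_t)y_i=D_{it}$, which proves (3).

**Step 3: Sum and apply AM–GM.** Applying $V_i\langle\cdot\rangle$ to (3) gives

$$\mathit{Imp}_i(j)-V_i\ \le\ \sum_{t\in T}V_i\langle D_{it}\rangle .$$

Fix $t\in T$, and put $\delta:=E\epsilon$ and $w:=\mathit{Imp}_t(i)\ge0$. Since $|r_i-r_t|\le\epsilon$, we have $\mathit{Imp}_i(t)\ge V_t-\delta$ and $w\ge V_i-\delta$. Therefore

$$
\begin{aligned}
V_i\langle D_{it}\rangle
&=2V_i-\mathit{Imp}_i(t)-\frac{V_iw}{V_t}\\
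&\le 2V_i+\delta-\Big(V_t+\frac{V_iw}{V_t}\Big)\\
&\le 2V_i+\delta-2\sqrt{V_iw}\ \le\ 3\delta,
\end{aligned}
$$

where the last inequality uses $\sqrt{V_iw}\ge\min(V_i,w)\ge V_i-\delta$. Summing over $T$ gives $\mathit{Envy}_i\le3K\delta$. Together with (1), this proves (c).

**The case $K=1$.** If $s_i>s_j$ and $y_j>0$, then (2) forces two distinct items to be exposed, which is impossible. So $(s_i-s_j)y_j\le0$ on the support of $\pi$. Applying $V_i\langle\cdot\rangle$ gives envy-freeness, and (1) gives $\mathit{Gap}_i\le0$.

If every gap is zero, then $\pi_{\rm unif}$ is itself an NSW policy, so (2) holds for every ranking. Placing $a$ first shows that $s_a\ge s_b$ for all $a$ and $b$. Thus $r(u,i)/V_i$ depends only on $u$, and the relevance matrix has rank one. This proves (b). ∎

## B Remaining Proofs

Neither proof below is used in Appendix A.

**Proof of Theorem 3.4.** Let $e(k)=1$ for $k\le K$, and put $h:=m/2$ and $\rho:=2/K+K\epsilon/8$. The first $h$ users have relevance $1$ for every item. The other $h$ users have relevance $\rho$ for item $1$, and $\rho+\epsilon$ for each of the remaining $K+1$ items. All items are $\epsilon$-twins, and all relevances lie in $[2/K,2]$.

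Consider the following policy. To the first group, it exposes item $1$ and $K-1$ of the remaining items, chosen uniformly. To the second group, it exposes $K$ of the remaining items, chosen uniformly. Then $V_1=h$, and for $t\ne1$,

$$V_t=h\,\frac{K-1+K(\rho+\epsilon)}{K+1}=h(1+\gamma),\qquad \gamma:=\frac{K(K+8)}{8(K+1)}\,\epsilon .$$

Since $K\rho\le17/8$ and $K\ge2$, we have $\rho\gamma\le\frac{17}{8}\cdot\frac{5}{12}\,\epsilon<\epsilon$. Hence

$$1>\frac1{1+\gamma}\qquad\text{and}\qquad \rho<\frac{\rho+\epsilon}{1+\gamma}.$$

So item $1$ has the highest score $r(u,i)/V_i$ in the first group and the lowest in the second, while the other items are tied. The policy therefore always exposes $K$ items of highest score.

It follows that the impacts $V_i'$ of any policy satisfy $\sum_iV_i'/V_i\le\sum_iV_i/V_i=n$. By AM–GM, $\prod_iV_i'\le\prod_iV_i$, with equality only if $V'=V$. Thus our policy is an NSW policy, and every NSW policy has the same impacts. Finally,

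$$\mathit{Gap}_1=\frac{K}{K+2}\,h(1+\rho)-h=\frac{K^2m\epsilon}{16(K+2)}\ \ge\ \frac{Km\epsilon}{32},$$

and (1) gives the bound on the envy. ∎

**Proof of Corollary 4.2.** Let $a$ and $b$ be items with the largest and smallest value of $\mathit{Exp}$. Then $\mathit{Exp}_b\le m\,\mathit{TE}/n\le Km/n$.

If $\mathit{Exp}_a>\mathit{Exp}_b$, then $y_a>y_b$ for some pair $(u,\sigma)$ in the support. There (2) gives $s_a\ge s_b$, so $V_a\le\kappa V_b$ and

$$r_0\,\mathit{Exp}_a\le V_a\le\kappa V_b\le\kappa^2r_0\,\mathit{Exp}_b .$$

Hence $\mathit{Exp}_a\le\kappa^2\mathit{Exp}_b$, which also holds when the two exposures are equal. So $E\le\kappa^2Km/n$, and Theorem 4.1(c) completes the proof. ∎
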